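\documentclass[draftcls,12pt,onecolumn,oneside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{remark}{\par\textit{Remark: }}{\par}

\newcommand{\calE}{\mathcal{E}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Rout}{\overline{R}}
\newcommand{\Rin}{\underline{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of the Rate Bounds for Private Information
Retrieval from Colluding Databases with Eavesdroppers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the T-EPIR problem, a user downloads one of $K$ messages from $N$
replicated databases. No $T$ databases may learn which message is wanted,
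and an eavesdropper on $E$ databases may learn nothing about the messages.
For $E\le T\le N$ and $E<N$, we give a short, self-contained proof of the
outer and inner bounds of Wang and Skoglund, including their bounds on the
common randomness. The proof goes through the exact capacity
$(1-\frac EN)\big/\sum_{i=0}^{K-1}(\frac{T-E}{N-E})^i$, which is due to
Wang, Sun and Skoglund. The simplification lies in the achievable scheme.
Its queries are values of polynomials whose coefficients are placed by
exchanging two indices. After interpolation, one subtraction removes the
interference from a desired symbol, and privacy follows from a triangular
change of basis. For uniform messages of a suitable length over any finite
field with at least $N$ elements, the scheme attains the capacity with zero
error. This includes the range $T>N-E$, in which Wang, Sun and Skoglund
asked for a zero-error scheme.
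\end{abstract}

\section{Introduction}
A request for a stored record can reveal as much as the record itself.
Private information retrieval (PIR), introduced by Chor et al.~\cite{chor},
hides the request by spreading it over several databases that hold the same
data. If some links to the databases are tapped, the data must be hidden
from the eavesdropper as well.

For long messages the cost that matters is the download, and the best ratio
of message size to download is called the capacity. Sun and Jafar determined
it for non-colluding databases~\cite{sj} and for $T$ colluding
databases~\cite{sjT}. A further line of work looks for better ways to attain
these capacities. Tian, Sun and Chen~\cite{tsc} gave a compact scheme for the
non-colluding case. Under collusion, Xu and Zhang~\cite{xz} lowered the field
size to $q\ge N$, and D'Oliveira and El Rouayheb~\cite{dr} reached the
capacity by refining and lifting one-shot schemes such as those
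of~\cite{fh}. These works have no eavesdropper.

Wang and Skoglund~\cite{ws} studied PIR with $T$ colluding databases and an
eavesdropper on $E$ databases, called \emph{T-EPIR}. Their main results are
an outer bound and an inner bound on the rate when $E\le T$, each with a
statement about the common randomness of the databases. The inner bound uses
$K$ rounds of the scheme of~\cite{sjT}, with unequal portions of messages and
noise rotated between the rounds.

The closest work to ours is by Wang, Sun and Skoglund~\cite{wss}, who
improved both bounds and found the capacity. Their scheme adds MDS-coded
noise to the answers. Its difficulty is to design precoding matrices for
which the queries have an MDS structure both before and after the noise is
projected out. The scheme has zero error when $T\le N-E$ and vanishing error
probability when $T>N-E$, and \cite[Observation~4]{wss} asks whether this
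error can be removed. The model of~\cite{ws} requires zero error.

In this work we prove both bounds of~\cite{ws}, in the zero-error model, by
a short proof of the capacity formula. No precoding matrices have to be
found, and there is no recursion over rounds or over subsets of messages.
One rule, equation~\eqref{eq:rule} below, gives the queries for all
$E\le T<N$. Checking it takes only polynomial interpolation and division
with remainder. The rule does not distinguish $T\le N-E$ from $T>N-E$, so it
also answers the question of~\cite{wss}. We do not try to minimize the
message length.

Several ingredients are borrowed. Private random bases, and the use of
undesired sums as side information, come from~\cite{sj,sjT}. Indexing sums by
$K$-tuples, in which certain entries mean that a message is absent, is as
in~\cite{tsc}. Masking by polynomials is Shamir's~\cite{shamir},
Reed--Solomon queries appear in~\cite{fh}, and the noise is added as
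in~\cite{wss}. The converse is that of~\cite{wss}, written here with a
concave entropy profile, and we claim no new idea for it. What is new, to our
knowledge, is the exchange rule~\eqref{eq:rule} and the proof of
achievability that it gives.

\section{Model}
\subsection{Notation}
We write $[m:n]=\{m,\dots,n\}$, which is empty if $n<m$, and
$X_{\calN}=(X_n)_{n\in\calN}$. The standard bilinear form on $\Fq^L$ is
$\ip{\cdot}{\cdot}$. Unless stated otherwise, $K\ge1$, $0\le E\le T\le N$ and
$E<N$. Put
\[
\eps=\frac EN,\qquad \tau=\frac TN,\qquad \theta=\frac{T-E}{N-E},\qquad
\sigma(x)=1+x+\dots+x^{K-1},
\]
with $0^0=1$. For schemes over $\Fq$, entropy is measured in base $q$.

\subsection{Problem Description}
We use the model of~\cite{ws}.

\noindent{\bf Databases:}
Each of $N$ databases holds the independent messages $W_1,\dots,W_K$, with
$H(W_k)=L>0$. All of them also hold a random variable $S$, the common
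randomness, which is given to neither the user nor the eavesdropper.

\noindent{\bf Queries and answers:}
The user wants $W_\kappa$, where $\kappa$ takes each value in $[1:K]$ with
positive probability. If $\kappa=k$, database $n$ receives $Q_n^{[k]}$ and
returns $A_n^{[k]}$. The answer is obtained from $(Q_n^{[k]},W_{[1:K]},S)$ by
a function that does not depend on $k$. The family
$\calQ=(Q_n^{[k]})_{n,k}$ is drawn privately by the user, and $\kappa$,
$\calQ$, $W_{[1:K]}$, $S$ are independent.

\noindent{\bf T-EPIR:}
For every $k$, the message $W_k$ must be a function of
$(A_{[1:N]}^{[k]},\calQ)$. There are two further requirements.
\begin{itemize}
\item \emph{User-privacy:}
$I(\kappa;Q_{\calT}^{[\kappa]},A_{\calT}^{[\kappa]},W_{[1:K]},S)=0$ for every
set $\calT$ of $T$ databases. By the assumptions above, this is equivalent to
\begin{equation}\label{eq:user}
\text{the distribution of $Q_{\calT}^{[k]}$ does not depend on $k$.}
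\end{equation}
\item \emph{System-privacy:} for every $k$ and every set $\calE$ of at most
$E$ databases,
\begin{equation}\label{eq:system}
I(W_{[1:K]};Q_{\calE}^{[k]},A_{\calE}^{[k]})=0 .
\end{equation}
\end{itemize}

\begin{definition}
A scheme has rate $R=L/\sum_{n=1}^N H(A_n^{[k]})$ and secrecy rate
$\rho=H(S)/L$. The capacity is the supremum of $R$ over all schemes.
\end{definition}
Our statements about $R$ hold for each $k$, so no symmetry among the messages
is assumed.

\section{Main Result}
Let
\[
\Rout=\frac{1-\eps\tau^{K-1}}{\sigma(\tau)},\qquad
\Rin=\frac1{\sigma(\tau)}-\frac{\eps}{K},\qquad
C=\frac{1-\eps}{\sigma(\theta)} .
\]
All three are positive. Here $\Rout$ and $\Rin$ are the outer and inner
bounds of \cite[Theorems~2 and~3]{ws}. The lower bound on $\rho$ in that
paper is $\eps/\Rout$, and its scheme uses $\rho=\eps/\Rin$. The number $C$
is the capacity expression of~\cite{wss}.

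\begin{theorem}[Outer Bound when $E\le T$]\label{thm:outer}
Let $E\le T\le N$ and $E<N$. Every T-EPIR scheme satisfies
\[
R\le C\le\Rout \qquad\text{and}\qquad \rho\ge\eps/C\ge\eps/\Rout .
\]
\end{theorem}

\begin{theorem}[Inner Bound when $E\le T$]\label{thm:inner}
Let $E\le T\le N$ and $E<N$, and let $q\ge N$ be a prime power. Put
$L=(N-T)(N-E)^K$ if $T<N$, and $L=N-E$ if $T=N$. For messages uniform on
$\Fq^L$, there is a zero-error T-EPIR scheme with
\[
R=C\ge\Rin \qquad\text{and}\qquad \rho=\eps/C\le\eps/\Rin .
\]
\end{theorem}

\begin{remark}
The other parameter values need no separate work.
\begin{itemize}
\item Case 1 ($T<E<N$): The scheme for $E$ colluding databases is also
private against $T$. It has $\theta=0$, so $R=1-\eps$ and
$\rho=\eps/(1-\eps)$. Section~\ref{sec:one} shows that no scheme does better
in either respect. This recovers \cite[Theorem~1]{ws}.
\item Case 2 ($E=T=N$): The eavesdropper sees the whole exchange, so no
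scheme exists. This agrees with $\Rin=\Rout=0$.
\end{itemize}
\end{remark}

Sections~\ref{sec:outer} and~\ref{sec:inner} prove the assertions that
compare $R$ with $C$ and $\rho$ with $\eps/C$. The remaining assertions
follow from the next lemma.

\begin{lemma}\label{lem:compare}
$\Rin\le C\le\Rout$.
\end{lemma}
\begin{proof}
Let $P=\sum_{i=0}^{K-1}\theta^i\tau^{K-1-i}$. We have
$(1-\eps)\sigma(\tau)=\sigma(\theta)-\eps P$. Indeed, if $\theta=1$, then
$\tau=1$ and both sides equal $(1-\eps)K$. Otherwise multiply by $1-\theta$.
Since $(1-\eps)(1-\theta)=1-\tau$ and $\eps(1-\theta)=\tau-\theta$, the
identity becomes $1-\tau^K=(1-\theta^K)-(\tau^K-\theta^K)$. Hence
\[
C=\frac{1-\eps w}{\sigma(\tau)},\qquad\text{where } w=\frac{P}{\sigma(\theta)}.
\]
Now $w$ is a mean of the nondecreasing sequence $\tau^{K-1-i}$ with the
nonincreasing weights $\theta^i$. It is at least the smallest term
$\tau^{K-1}$, which gives $C\le\Rout$. By Chebyshev's sum inequality it is at
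most the unweighted mean $\sigma(\tau)/K$, which gives $C\ge\Rin$.
\end{proof}

\section{Outer bound when $E\le T$}\label{sec:outer}
The messages can be relabeled, so it is enough to bound the download for
$W_1$. For $k\in[1:K]$ and $s\in[0:N]$, define
\[
h_k(s)=\binom Ns^{-1}\sum_{|\calN|=s}H(A_{\calN}^{[k]}\mid W_{[1:k-1]},\calQ),
\qquad d_k=h_k(N)-h_k(E).
\]
We have $h_k(0)=0$, and $h_k$ is concave, as in Han's inequality~\cite{han}.
To see this, note that $h_k(s+1)-h_k(s)$ is the average entropy of one answer
given $s$ other answers and $(W_{[1:k-1]},\calQ)$. Dropping one of these $s$
answers cannot lower the entropy, and it turns the average into
$h_k(s)-h_k(s-1)$.

Since $\calQ$ is independent of $(W_{[1:K]},S)$, and $A_{\calN}^{[k]}$
depends on $\calQ$ only through $Q_{\calN}^{[k]}$,
\begin{equation}\label{eq:local}
H(A_{\calN}^{[k]}\mid W_{[1:m]},\calQ)
=H(A_{\calN}^{[k]}\mid W_{[1:m]},Q_{\calN}^{[k]}),\qquad m\in[0:K].
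\end{equation}
If $|\calN|\le E$, this quantity does not depend on $m$,
by~\eqref{eq:system}. If $|\calN|\le T$, it does not depend on $k$,
by~\eqref{eq:user}.

\subsection{Decoding One Message}\label{sec:one}
The message $W_k$ is independent of $(W_{[1:k-1]},\calQ)$ and is determined
by $(A_{[1:N]}^{[k]},\calQ)$. Thus
\begin{equation}\label{eq:decode}
h_k(N)=L+H(A_{[1:N]}^{[k]}\mid W_{[1:k]},\calQ).
\end{equation}
Keep only $E$ answers in the last term and average over their choice.
By~\eqref{eq:local}, the result is $h_k(E)$, so $d_k\ge L$. In the same way,
averaging $H(S)\ge H(A_{\calE}^{[1]}\mid W_{[1:K]},\calQ)$ over the sets
$\calE$ of size $E$ gives $H(S)\ge h_1(E)$. Concavity gives
$h_1(E)\ge\eps h_1(N)$, and hence $d_1\le(1-\eps)h_1(N)$. Therefore
\begin{equation}\label{eq:reduce}
\sum_{n=1}^N H(A_n^{[1]})\ge h_1(N)\ge\frac{d_1}{1-\eps},
\qquad
H(S)\ge\eps h_1(N)\ge\frac{\eps\, d_1}{1-\eps}.
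\end{equation}
In particular $R\le1-\eps$ and $\rho\ge\eps/(1-\eps)$. So far we have used
neither user-privacy nor $E\le T$.

\subsection{Decoding $K$ Messages}
Let $E\le T$ and $k<K$. By~\eqref{eq:local} and the two observations after
it, $h_k(E)=h_{k+1}(E)$. Now keep $T$ answers in the last term
of~\eqref{eq:decode}, change their index from $k$ to $k+1$, and average. This
shows that the term is at least $h_{k+1}(T)$. So
\[
d_k\ \ge\ L+h_{k+1}(T)-h_{k+1}(E)\ \ge\ L+\theta\, d_{k+1},
\]
where the second step is concavity at $T=(1-\theta)E+\theta N$. As
$d_K\ge L$, we get $d_1\ge\sigma(\theta)L$. Then~\eqref{eq:reduce} gives
$R\le C$ and $\rho\ge\eps/C$. With Lemma~\ref{lem:compare}, this proves
Theorem~\ref{thm:outer}.

\section{Inner bound when $E\le T$}\label{sec:inner}
Fix distinct $\lambda_1,\dots,\lambda_N\in\Fq$. Database $n$ will receive and
return values at $\lambda_n$ of polynomials of degree less than $N$. The user
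sees all coefficients of an answer polynomial. A set of $T$ databases sees a
query polynomial only modulo a polynomial of degree $T$.

The coefficients of degree below $E$ are masks. For an undesired message,
each coefficient of degree at least $T$ is either zero or a copy of a lower
coefficient of another polynomial. The copy hands the user the interference
in that other polynomial. We show this in the first example of~\cite{ws} and
then give the general scheme, whose proof does not rely on the example.

\subsection{Example: $N=3$ databases, $K=2$ messages, $T=2$, $E=1$}
Let $L=4$, and suppose that $W_1$ is wanted. The user draws, independently
and uniformly, two ordered bases $a_1,\dots,a_4$ and $b_1,\dots,b_4$ of
$\Fq^4$ and four vectors $z_1,\dots,z_4$. Database $n$ receives the following
table, evaluated at $x=\lambda_n$.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
row & query for $W_1$ & query for $W_2$\\
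\hline
$(2,1)$ & $z_1+a_1x+a_2x^2$ & \\
$(1,2)$ & & $z_3+b_1x+b_3x^2$\\
$(2,2)$ & $z_2+a_3x+a_4x^2$ & $z_4+b_3x$\\
\hline
\end{tabular}
\end{center}
For each row, it returns the sum of the inner products of the queries with
their messages, plus a uniform symbol. This symbol is shared by all
databases and is fresh for each row.

\noindent{\bf Correctness:}
The noise affects only constant terms. Interpolation gives $\ip{a_i}{W_1}$
for $i=1,2,4$, as well as $\ip{a_3}{W_1}+\ip{b_3}{W_2}$ and $\ip{b_3}{W_2}$.
These determine $W_1$. The rate is $C=4/9$, while $\Rin=13/30$ and
$\Rout=7/15$.

\noindent{\bf User-privacy:}
At any two evaluation points, $x^2$ agrees with some $\beta x+\gamma$. Two
databases therefore see four polynomials of degree at most one. The constant
terms are uniform and independent of the rest. The linear terms are
$(a_1+\beta a_2,\,a_3+\beta a_4)$ and $(b_1+\beta b_3,\,b_3)$. These pairs
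are independent, and each is uniform among linearly independent pairs. The
same description applies when $W_2$ is wanted.

\noindent{\bf System-privacy:}
The three symbols sent by one database carry independent uniform masks.

\subsection{For arbitrary $N$, $K$, $T$ and $E$ ($E\le T<N$)}
A \emph{row} is a tuple $j=(j_1,\dots,j_K)\in[E:N-1]^K$. Message $k$ is
\emph{present} in row $j$ if $j_k\ge T$. Let $\calJ_k$ be the set of rows in
which $k$ is present, and let $\calJ=\bigcup_k\calJ_k$. Then
\[
|\calJ|=(N-E)^K-(T-E)^K,\qquad (N-E)\,|\calJ_k|=(N-T)(N-E)^K=L .
\]
Call an array $g_k:[0:N-1]\times\calJ_k\to\Fq^L$ \emph{admissible} if its $L$
entries $g_k(i,j)$ with $i\ge E$ form a basis of $\Fq^L$. The entries with
$i<E$ are unrestricted. The user draws admissible arrays $g_1,\dots,g_K$
independently and uniformly.

Suppose that $W_l$ is wanted. For $i\in[E:N-1]$ and a row $j$, exchange $i$
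with $j_l$:
\[
(i,j)^*=\big(j_l,\ (j_1,\dots,j_{l-1},i,j_{l+1},\dots,j_K)\big).
\]
This map is an involution. It does not affect the presence of any message
other than $l$. For $k\in[1:K]$ and $j\in\calJ_k$, define
\begin{equation}\label{eq:rule}
f_{k,j}(x)=\sum_{i=0}^{N-1}c_k(i,j)\,x^i,\qquad
c_k(i,j)=
\begin{cases}
g_k(i,j) & \text{if $k=l$ or $i<T$},\\
g_k\big((i,j)^*\big) & \text{if $k\ne l$, $i\ge T$ and $j_l<T$},\\
0 & \text{if $k\ne l$, $i\ge T$ and $j_l\ge T$}.
\end{cases}
\end{equation}
The query $Q_n^{[l]}$ lists the vectors $f_{k,j}(\lambda_n)$, in an order of
the pairs $(k,j)$ that does not depend on~$l$.

The common randomness consists of independent uniform polynomials
$S_j\in\Fq[x]$ of degree less than $E$, one for each $j\in\calJ$. (If $E=0$,
they are zero.) Database $n$ returns
\begin{equation}\label{eq:answer}
S_j(\lambda_n)+\sum_{k:\,j_k\ge T}\ip{f_{k,j}(\lambda_n)}{W_k},
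\qquad j\in\calJ .
\end{equation}

\noindent{\bf Correctness:}
The $N$ answers in row $j$ are values of a polynomial of degree less than
$N$. By interpolation, the user finds its coefficients of degree $i\ge E$,
which are
\[
y(i,j)=\sum_{k:\,j_k\ge T}\ip{c_k(i,j)}{W_k}.
\]
For a row outside $\calJ$ this sum is empty, and we put $y(i,j)=0$.

Let $j\in\calJ_l$. If $i\ge T$, the third case of~\eqref{eq:rule} removes all
undesired messages, so $y(i,j)=\ip{g_l(i,j)}{W_l}$. Suppose that $E\le i<T$.
The messages present in the row of $(i,j)^*$ are exactly the undesired
messages $k$ present in row $j$. For each of them, the second case
of~\eqref{eq:rule} gives $c_k((i,j)^*)=g_k(i,j)=c_k(i,j)$. Hence
\[
y(i,j)-y\big((i,j)^*\big)=\ip{g_l(i,j)}{W_l}.
\]
The user thus has the inner products of $W_l$ with all vectors of a basis.
These vectors are coefficients of the $f_{l,j}$, so they are known from the
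queries. This determines $W_l$ for every outcome of the random choices.

\noindent{\bf User-privacy:}
Fix a set $\calT$ of $T$ databases. For $m\in[T:N-1]$, let
$\sum_{i<T}\beta_{m,i}x^i$ be the remainder of $x^m$ modulo
$\prod_{n\in\calT}(x-\lambda_n)$. Define
\[
g_k'(i,j)=
\begin{cases}
g_k(i,j)+\sum_{m=T}^{N-1}\beta_{m,i}\,c_k(m,j) & \text{if } i<T,\\
g_k(i,j) & \text{if } i\ge T .
\end{cases}
\]
Then
\begin{equation}\label{eq:view}
f_{k,j}(\lambda_n)=\sum_{i=0}^{T-1}g_k'(i,j)\,\lambda_n^i
\qquad\text{for all } n\in\calT .
\end{equation}
The map $g_k\mapsto g_k'$ adds to some entries fixed multiples of basis
entries \emph{that it leaves unchanged}:
\begin{itemize}
\item If $k=l$, the added entries have first index $m\ge T$, and such
entries are unchanged.
\item If $k\ne l$, every row with $j_l\ge T$ is unchanged, by the third case
of~\eqref{eq:rule}. In the other rows the added entries are
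$g_k((m,j)^*)$. These have first index $j_l\ge E$, and they lie in rows whose
$l$th coordinate is $m\ge T$.
\end{itemize}
Such additions take a basis to a basis, and they are undone by subtracting
the same multiples. So the map permutes the finite set of admissible arrays.
It follows that $g_1',\dots,g_K'$ are independent uniform admissible arrays,
whatever the value of $l$. By~\eqref{eq:view}, $Q_{\calT}^{[l]}$ is obtained
from them by a function that does not depend on $l$. This
proves~\eqref{eq:user}.

\noindent{\bf System-privacy:}
The values of the polynomials $S_j$ at any $E$ of the points $\lambda_n$ are
independent and uniform. So, for $|\calE|\le E$, the answers
$A_{\calE}^{[l]}$ in~\eqref{eq:answer} are uniform given any value of
$(W_{[1:K]},\calQ)$. Since $\calQ$ is independent of the messages,
\eqref{eq:system} follows.

\noindent{\bf Rate:}
The user downloads $N|\calJ|$ symbols, and $H(S)=E|\calJ|$. We have
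\[
\frac{L}{N|\calJ|}
=\frac{(N-T)(N-E)^K}{N\big((N-E)^K-(T-E)^K\big)}
=\frac{(1-\eps)(1-\theta)}{1-\theta^K}=C .
\]
Thus $\rho=\eps/C$ and $R\ge C$. Theorem~\ref{thm:outer} then gives $R=C$.

\begin{remark}
For exact system-privacy, it matters that the user's random bases do not act
on the noise. In \cite[Section~V-A]{ws}, a uniform invertible matrix acts on
message and noise symbols together. As that scheme is written, a downloaded
symbol therefore equals a message symbol with small but positive
probability. This cannot happen by a choice of queries
in~\eqref{eq:answer} when $E\ge1$.
\end{remark}

\subsection{The case $E<T=N$}
Here the user downloads all messages, as in~\cite[Section~III]{ws}. Regard
$W_k\in\Fq^{N-E}$ as a polynomial of degree less than $N-E$. Let
$S_1,\dots,S_K$ be independent uniform polynomials of degree less than $E$.
The queries are constant, and database $n$ returns
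$S_k(\lambda_n)+\lambda_n^E\,W_k(\lambda_n)$ for every $k$. Interpolation
recovers the messages, user-privacy is immediate, and system-privacy holds as
above. The answers are uniform and $\theta=1$, so $R=\frac{N-E}{KN}=C$ and
$\rho=\frac{KE}{N-E}=\eps/C$. With Lemma~\ref{lem:compare}, this completes
the proof of Theorem~\ref{thm:inner}.

\end{document}
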